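\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dive}{div}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cH}{\mathcal H}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\MO}{M_{\mathrm{ORAS}}^{-1}}
\newcommand{\MS}{M_{\mathrm{SORAS}}^{-1}}

\begin{document}

\title{Existence and range of stable transmission conditions\\ for Schwarz preconditioners applied to\\ non-self-adjoint or indefinite problems}
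\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence theory of one-level optimized Schwarz preconditioners for generic problems assumes that the local problems are stable. We determine when this can be achieved, for an arbitrary invertible sparse matrix and arbitrary subdomains. First, Dirichlet conditions imposed at pivot nodes, selected from the local equations, always give a stability constant that is polynomial in the subdomain size and in the global condition number. With these conditions, ORAS is a contraction once the overlap exceeds the decay length of the inverse matrix by a logarithmic factor, and SORAS satisfies field of values bounds if the partition of unity also varies slowly. Second, we find the shortest range that polynomially stable transmission conditions can have, up to an additive logarithmic term. Up to polynomial losses, this range is characterized by the flux of a conserved current computed from the matrix and its inverse. Third, a large current defeats all short-range conditions: the norm of the preconditioned matrix becomes exponentially large. On a ring cut into strips, a nonzero index makes ideal GMRES stagnate for a number of steps proportional to the number of strips, whenever the two overlaps of a strip are nonadjacent and treated separately. For the heterogeneous reaction-convection-diffusion equation, pivoting replaces coercivity by the global inf-sup condition, at the price of a logarithmic factor in the overlap. We also give uniformly well-posed channel problems for which no Robin condition, used on all strips alike, makes worst-case GMRES scalable.

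\medskip\noindent
\textbf{Keywords:} non-self-adjoint problems, indefinite problems, domain decomposition, transmission conditions, field of values, index, reaction-convection-diffusion equation.

\noindent\textbf{Mathematics Subject Classification:} 65N55, 65F08, 65F10, 47A53.
\end{abstract}

\section{Introduction}

Wave propagation, transport with production terms, and linearization around unstable flows all lead to linear systems that are neither self-adjoint nor definite. For such systems, the restriction of a well-posed problem to a subdomain may be singular, and it is not clear which boundary conditions a Schwarz method should impose there. The classical theory avoids this question by taking small subdomains and a sufficiently fine coarse mesh \cite{CW}. More recent two-level results use spectral coarse spaces \cite{BDGMS,NP}, and require either small subdomains or given local solvers. The one-level preconditioners ORAS \cite{SGT} and SORAS \cite{KS,HJN} use absorbing transmission conditions instead. They have been analyzed for the Helmholtz equation in \cite{GSZ,GGS}; see also \cite{BD} for a recent decay-based analysis of the parallel Schwarz method for elliptic problems.

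Bonazzoli, Claeys, Nataf and Tournier \cite{BCNT} extended the analysis of \cite{GSZ} to generic matrices. Their theorem bounds the norm and the field of values of the SORAS-preconditioned matrix, provided that the overlap is generous and that the local matrices satisfy an inf-sup condition. They verify this condition for the reaction-convection-diffusion equation when the bilinear form is coercive. This leaves a basic question. \emph{Does a well-posed problem always admit stable transmission conditions, and can they be chosen local, as Robin conditions are?}

We show that the answer is yes to the first part and, in general, no to the second. The general results need no coercivity and no periodicity.
\begin{enumerate}
\item Stable conditions always exist. It suffices to impose Dirichlet conditions on a set of pivot nodes near the interface. ORAS and SORAS then converge at a rate independent of the number of subdomains, if the overlap is generous relative to the decay length of $A^{-1}$ (Theorem~\ref{thm:pivot}).
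\item Let $r_*$ be the distance over which the interface equations must be moved to reach the pivots. Pivoted conditions have range $r_*$, and all conditions of range $r<r_*$ have a stability constant exponential in $r_*-r$, up to a polynomial factor (Theorem~\ref{thm:range}). The size of $r_*$ is governed by a divergence-free current attached to $A$ (Theorem~\ref{thm:flux}).
\item If this current is large in one subdomain, short-range conditions make the preconditioned matrix exponentially large, so that no useful bound of the type in \cite{BCNT} can hold (Theorem~\ref{thm:blowup}). On a ring cut into generously overlapping strips, conditions that treat each interface separately can give a scalable method, in the sense of ideal GMRES, if and only if an integer index vanishes (Theorems~\ref{thm:ring} and~\ref{thm:strips}). For translation-invariant data the failure also holds for worst-case GMRES.
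\end{enumerate}
For finite element discretizations of the reaction-convection-diffusion equation, we obtain the two bounds of \cite{BCNT} from the global inf-sup condition alone, with pivoted conditions and an overlap larger by a logarithmic factor (Theorem~\ref{thm:fem}). A channel problem shows that Robin conditions cannot achieve this (Theorem~\ref{thm:channel}).

Several ingredients have a history. Maximal volume pivoting is classical \cite{GoTy,GE}. In one dimension, a nonzero winding number or index is known to destabilize finite sections, and shifting the rows is known to cure this \cite{GF,LS}. For related results on boundary conditions for convectively unstable equations see \cite{SS}, and for translation-invariant lattices in two dimensions see \cite{Sir}. Our current is the analogue for invertible matrices of Kitaev's flow of a unitary matrix \cite{Kit,GNVW}; it is also the antisymmetric part of the relative gain array \cite{Bri}. The counting and matching arguments are in the spirit of Landau \cite{Lan} and Laczkovich \cite{Lac}. To our knowledge, the results above on transmission conditions, for heterogeneous matrices and general subdomains, are new.

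Section~\ref{sec:setting} introduces the preconditioners and the current. Section~\ref{sec:theory} states and proves the general results and discusses their assumptions. Section~\ref{sec:rcd} applies them to the reaction-convection-diffusion equation and summarizes what is and is not covered.

\section{Setting}\label{sec:setting}

Let $\cN$ be the finite set of unknowns, called nodes, equipped with a pseudometric $\dist$. We assume that each ball of radius $\rho\ge1$ contains at most $C_\cN\rho^d$ nodes. Then
\[
\gamma(\rho)\coloneqq\max_x\sum_y\dist(x,y)\,e^{-\dist(x,y)/\rho}\le C\rho^{d+1}\qquad(\rho\ge1).
\]
Until Section~\ref{sec:rcd}, $C$ depends only on $d$ and $C_\cN$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the Euclidean norm and Hermitian product, and $|W|$ for the cardinality of a set. Functions on nodes are identified with diagonal matrices, and vectors are extended by zero when needed.

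\begin{assumption}\label{as:A}
The matrix $A\in\C^{\cN\times\cN}$ is invertible, $A_{xy}=0$ for $\dist(x,y)>1$, and $A$ is scaled so that its absolute row and column sums are at most $1$. We set $G=A^{-1}$ and $\kappa=\|G\|\ge1$. The numbers $K,\ell\ge1$ satisfy
\begin{equation}\label{eq:decay}
|G_{xy}|\le Ke^{-\dist(x,y)/\ell}\qquad(x,y\in\cN).
\end{equation}
\end{assumption}
Inequality \eqref{eq:decay} only fixes notation: it always holds with $K=2\kappa$ and $\ell=4\kappa$, see Section~\ref{sec:comments}.

A \emph{patch} is a pair of sets $\cI\subsetneq U\subset\cN$ such that $U$ contains every node within distance $1$ of $\cI$. Its interface and its double layer are
\[
\Gamma=U\setminus\cI,\qquad \Sigma=\{x\in U:\dist(x,\Gamma)\le1\}.
\]
A \emph{local matrix} is a matrix $B\in\C^{U\times U}$ whose rows indexed by $\cI$ are those of $A$. The other rows are its \emph{transmission conditions}. They have \emph{range} $r$ if $B_{xy}=0$ whenever $x\in\Gamma$ and $\dist(x,y)>r$. Dirichlet and Robin conditions have range $1$. Absorbing layers are included by taking $\Gamma$ thick. Throughout, $n$ is an upper bound for $|U|$ over the patches considered, and
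\begin{equation}\label{eq:eta}
\eta(s)\coloneqq6Kn^2e^{-s/\ell}.
\end{equation}

A decomposition consists of patches $(\cI_j,U_j)$, $j=1,\dots,N$, with restriction matrices $R_j$ onto $U_j$, invertible matrices $B_j$, and weights $\chi_j\ge0$ supported in $U_j$ with $\sum_j\chi_j=1$. Each node lies in at most $\Lambda$ sets $U_j$. A node is \emph{private} if it lies in only one, and \emph{shared} otherwise. With $D_j=R_j\chi_jR_j^T$, the preconditioners are
\begin{equation}\label{eq:prec}
\MO=\sum_jR_j^TD_jB_j^{-1}R_j,\qquad \MS=\sum_jR_j^TD_jB_j^{-1}D_jR_j .
\end{equation}
We write $M^{-1}$ for either of them. The negative results below also cover additive Schwarz, in which both factors $D_j$ are omitted.

Finally, define
\[
\Theta_{xy}=\Re(A_{xy}G_{yx}),\qquad J(x,y)=\Theta_{xy}-\Theta_{yx}.
\]
Since $AG=GA=I$, all row and column sums of $\Theta$ equal $1$. Hence $J$ is a \emph{conserved current}: it is antisymmetric, vanishes for $\dist(x,y)>1$, and satisfies $\sum_yJ(x,y)=0$. For a patch and a real function $f$ on $\Sigma$, we set
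\[
\Psi(f)=\sum_{x\in\cI,\,y\in\Gamma}J(x,y)f(y),\qquad
V_\rho(f)=\sum_{x,y\in\Sigma}|f(x)-f(y)|\,e^{-\dist(x,y)/\rho}.
\]
If $f$ is the indicator of a piece of the double layer, $\Psi(f)$ is the flux leaving through that piece and $V_\rho(f)$ measures its perimeter.

\section{General theory}\label{sec:theory}

Assumption~\ref{as:A} is in force throughout this section.

\subsection{Stable transmission conditions always exist}

\begin{definition}
For a patch, let $\cH=\{u\in\C^U:(Au)_x=0\text{ for }x\in\cI\}$. A \emph{pivot set} is a set $S\subset\Sigma$ with $|S|=|\Gamma|$ such that restriction to $S$ is a bijection $\cH\to\C^S$, and such that the corresponding Lagrange basis $(e_y)_{y\in S}$ of $\cH$ satisfies $|e_y|\le2$ on $\Sigma$. For a bijection $\sigma:\Gamma\to S$, the \emph{pivoted} local matrix $B^\sigma$ is defined by $(B^\sigma u)_x=u_{\sigma(x)}$ for $x\in\Gamma$.
\end{definition}

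For a source supported in $\cI$, the pivoted local problem consists of the original equations on $\cI$ together with $u=0$ on $S$. Ordinary Dirichlet conditions correspond to $S=\Gamma$.

\begin{theorem}\label{thm:pivot}
\textup{(i)} Every patch has a pivot set, which can be found from the rows of $A$ indexed by $\cI$. Every pivoted local matrix is invertible, and
\begin{equation}\label{eq:stab}
\|(B^\sigma)^{-1}\|\le5n\kappa^2 .
\end{equation}
\textup{(ii)} Suppose that all $B_j$ are pivoted, and that $\chi_j(x)=0$ unless $x\in\cI_j$ and $\dist(x,\Sigma_j)\ge\delta$. Then
\begin{equation}\label{eq:conv}
\boxed{\;\|I-\MO A\|\le2\Lambda\eta(\delta),\qquad
\Bigl\|\MS-\sum_j\chi_jG\chi_j\Bigr\|\le\Lambda\kappa\,\eta(\delta).\;}
\end{equation}
\textup{(iii)} If also $|\chi_j(x)-\chi_j(y)|\le\dist(x,y)/\delta$, then, with $\varepsilon=K\gamma(\ell)/\delta+\Lambda\kappa\eta(\delta)$,
\begin{equation}\label{eq:fov}
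\boxed{\;\|\MS A\|\le1+\varepsilon,\qquad \Re(\MS Au,u)\ge(\Lambda^{-1}-\varepsilon)\|u\|^2\quad\text{for all }u.\;}
\end{equation}
\end{theorem}

When $\varepsilon<\Lambda^{-1}$, the estimate of \cite{EES} turns \eqref{eq:fov} into a GMRES bound independent of $N$.

\begin{proof}
(i) For $x,y\in U$, set
\begin{equation}\label{eq:Pi}
\Pi_{xy}=\sum_{z\notin\cI}G_{xz}A_{zy}=I_{xy}-\sum_{z\in\cI}G_{xz}A_{zy}.
\end{equation}
The second expression gives $\Pi u=u$ for $u\in\cH$. The rows of $A$ indexed by $\cI$ are supported in $U$ and $AG=I$, so the first expression shows that the columns of $\Pi$ belong to $\cH$. It also shows that column $y$ vanishes unless $y\in\Sigma$, and that
\begin{equation}\label{eq:Pibound}
\|\Pi\|\le\kappa,\qquad|\Pi_{xy}|\le3Ke^{-\dist(x,y)/\ell}.
\end{equation}
In particular, an element of $\cH$ is determined by its values on $\Sigma$. The block $A_{\cI,U}$ has the right inverse $G_{U,\cI}$, so $\dim\cH=|\Gamma|$.

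Restrict a basis of $\cH$ to $\Sigma$. This gives a $|\Sigma|\times|\Gamma|$ matrix of full column rank. Choose $|\Gamma|$ rows $S$ whose determinant has maximal modulus. By Cramer's rule, $|e_y|\le1$ on $\Sigma$, so $S$ is a pivot set.

Now let $S$ be any pivot set and let $E:\C^S\to\C^U$ have columns $e_y$. The rows of $E$ in $\Sigma$ form a matrix of norm at most $2n$, and $E=\Pi E$ involves only these rows. Thus $\|E\|\le2n\kappa$. A solution of $B^\sigma u=\varphi$ is
\begin{equation}\label{eq:solve}
u=v+E\bigl(\varphi\circ\sigma^{-1}-v|_S\bigr),\qquad v=G_{U,\cI}\,\varphi|_\cI .
\end{equation}
Hence $B^\sigma$ is invertible, with inverse of norm at most $\kappa+2n\kappa(1+\kappa)\le5n\kappa^2$.

(ii) By \eqref{eq:Pibound}, all entries of $D_j\Pi_j$ have modulus at most $3Ke^{-\delta/\ell}$. Therefore $\|D_jE_j\|\le\eta(\delta)$. We will use $\|\sum_jR_j^Tv_j\|^2\le\Lambda\sum_j\|v_j\|^2$ and $\sum_j\|R_ju\|^2\le\Lambda\|u\|^2$.

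The vector $\varphi_j=(B_jR_j-R_jA)u$ vanishes on $\cI_j$ and has norm at most $\|R_ju\|+\|R_jAu\|$. By \eqref{eq:solve},
\[
(I-\MO A)u=\sum_jR_j^TD_jB_j^{-1}\varphi_j=\sum_jR_j^TD_jE_j(\varphi_j\circ\sigma_j^{-1}).
\]
Since $\sum_j\|\varphi_j\|^2\le4\Lambda\|u\|^2$, the first bound follows. Next, $D_jR_ju$ is supported in $\cI_j$, so \eqref{eq:solve} gives
\[
\MS u=\sum_j\chi_jG\chi_ju-\sum_jR_j^TD_jE_j\,(G\chi_ju)|_{S_j}.
\]
The second bound follows from $\|G\chi_ju\|\le\kappa\|R_ju\|$.

(iii) Let $w=\sum_j\chi_j^2$, so that $\Lambda^{-1}\le w\le1$. The $(x,y)$ entry of $\sum_j\chi_jG\chi_j-wG$ is
\[
G_{xy}\sum_j\chi_j(x)\bigl(\chi_j(y)-\chi_j(x)\bigr).
\]
Its modulus is at most $|G_{xy}|\dist(x,y)/\delta$. By Schur's test, this matrix has norm at most $K\gamma(\ell)/\delta$. As $\|A\|\le1$, we obtain $\|\MS A-w\|\le\varepsilon$.
\end{proof}

\subsection{The range of stable transmission conditions}

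Fix a patch and a pivot set $S$, and define
\[
r_*=\min_{\sigma:\Gamma\to S\text{ bijective}}\ \max_{x\in\Gamma}\dist(x,\sigma(x)).
\]
By Theorem~\ref{thm:pivot}, there are conditions of range $r_*$ satisfying \eqref{eq:stab}. The next theorem shows that no other choice of coefficients does substantially better.

\begin{theorem}\label{thm:range}
Every invertible local matrix $B$ whose transmission conditions have range $r$ satisfies
\begin{equation}\label{eq:range}
\boxed{\;\|B^{-1}\|\ge\frac{e^{(r_*-r)/(2\ell)}}{6Kn^{5/2}}-1.\;}
\end{equation}
The bound also holds for the restriction of $B^{-1}$ to sources supported in $\cI$, so it does not depend on the scaling of the transmission conditions.
\end{theorem}

The proof uses localized approximate solutions.

\begin{lemma}\label{lem:null}
Let $W\subset S$ and $s>0$. There is a linear map $c\mapsto u(c)$ from $\C^W$ to $\C^U$ such that $u(c)$ is supported within distance $2s$ of $W$ and, if $\|c\|_\infty=1$,
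\[
\|u(c)\|\ge1-\eta(s),\qquad\|(Au(c))|_\cI\|\le\sqrt n\,\eta(s).
\]
\end{lemma}
\begin{proof}
Let $X=\{y\in\Sigma:\dist(y,W)\le s\}$ and $v=\Pi1_XEc\in\cH$. On $\Sigma$ we have $|Ec|\le2n$. Since $Ec=v+\Pi1_{\Sigma\setminus X}Ec$, estimate \eqref{eq:Pibound} gives $|v-c|\le\eta(s)$ on $W$. It also gives $|v_y|\le\eta(s)$ when $\dist(y,W)>2s$. Define $u(c)$ by setting these last entries of $v$ to zero. On $\cI$ we have $Au(c)=A(u(c)-v)$, whose entries have modulus at most $\eta(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
If $r\ge r_*$, the right-hand side is negative. Otherwise take $0<s<(r_*-r)/2$. No bijection $\Gamma\to S$ moves every node by at most $2s+r$. By Hall's marriage theorem, there is $W\subset S$ such that $\Gamma'=\{x\in\Gamma:\dist(x,W)\le2s+r\}$ has fewer elements than $W$.

We can therefore choose $c$ with $\|c\|_\infty=1$ and $Bu(c)=0$ on $\Gamma'$. The remaining transmission conditions do not meet the support of $u(c)$. So $Bu(c)$ is supported in $\cI$, and Lemma~\ref{lem:null} gives
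\[
\|B^{-1}\|\ge\frac{1-\eta(s)}{\sqrt n\,\eta(s)}\ge\frac1{\sqrt n\,\eta(s)}-1 .
\]
Let $s$ tend to $(r_*-r)/2$.
\end{proof}

We now relate $r_*$ to the current.

\begin{theorem}\label{thm:flux}
Consider the flux condition
\begin{equation}\label{eq:flux}
|\Psi(f)|\le\Phi\,V_\rho(f)\qquad\text{for all real functions $f$ on }\Sigma .
\end{equation}
\textup{(i)} If \eqref{eq:flux} holds for some $\Phi\ge0$ and $\rho\ge\ell$, then $r_*\le1+C(\Phi+K)\rho^{d+1}\log(2n)$.

\noindent\textup{(ii)} Conversely, \eqref{eq:flux} always holds with $\Phi=10K$ and $\rho=\max(r_*,\ell)$.
\end{theorem}

\begin{remark}
By integration over level sets, it suffices to test \eqref{eq:flux} on indicator functions. The condition says that the flux through each piece of the interface is controlled by the perimeter of that piece. Consider a family of problems and patches with $K,\ell,\kappa$ bounded. Theorems~\ref{thm:pivot}, \ref{thm:range} and \ref{thm:flux} give the following equivalence. \emph{Transmission conditions of range polylogarithmic in $n$, with stability constant polynomial in $n$, exist if and only if \eqref{eq:flux} holds with $\Phi$ and $\rho$ polylogarithmic in $n$.}
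\end{remark}

The main step is that the current counts the excess of pivots over interface equations.

\begin{lemma}\label{lem:count}
For every real function $f$ on $\Sigma$,
\[
\Bigl|\sum_{x\in S}f(x)-\sum_{x\in\Gamma}f(x)+\Psi(f)\Bigr|\le7K\,V_\ell(f).
\]
\end{lemma}
\begin{proof}
Regard $\Pi$ and $E$ as $\Sigma\times\Sigma$ matrices, the columns of $E$ outside $S$ being zero. Both are projections onto the restriction of $\cH$ to $\Sigma$, so $\Pi E=E$ and $E\Pi=\Pi$. The diagonal of $E$ is $1_S$. Consequently
\[
\sum_Sf-\tr(f\Pi)=\tr(f\Pi E)-\tr(fE\Pi)=\sum_{x,y\in\Sigma}\bigl(f(x)-f(y)\bigr)\Pi_{xy}E_{yx}.
\]
By \eqref{eq:Pibound} and $|E_{yx}|\le2$, this has modulus at most $6KV_\ell(f)$.

By \eqref{eq:Pi}, $\Re\Pi_{xx}=\sum_{y\in\Gamma}\Theta_{yx}$ for $x\in\cI$, and $\Re\Pi_{yy}=1-\sum_{x\in\cI}\Theta_{xy}$ for $y\in\Gamma$. Hence, with sums over $x\in\cI\cap\Sigma$ and $y\in\Gamma$,
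\[
\Re\tr(f\Pi)-\sum_\Gamma f=\sum_{x,y}\bigl(\Theta_{yx}f(x)-\Theta_{xy}f(y)\bigr)=-\Psi(f)+\sum_{x,y}\Theta_{yx}\bigl(f(x)-f(y)\bigr).
\]
The last sum has modulus at most $KV_\ell(f)$, by \eqref{eq:decay}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flux}]
(ii) An optimal bijection gives $|\sum_Sf-\sum_\Gamma f|\le\sum_{x\in\Gamma}|f(\sigma(x))-f(x)|\le e\,V_\rho(f)$. Apply Lemma~\ref{lem:count}.

(i) Let $\Phi'=\Phi+7K$. By Lemma~\ref{lem:count},
\begin{equation}\label{eq:disc}
\sum_Sf-\sum_\Gamma f\le\Phi'V_\rho(f)\qquad\text{for all }f.
\end{equation}
Set $\lambda=\max\{2\rho,\,2eC_\cN\gamma(2\rho)\Phi'\}$ and $r=\lambda\log(2n)$, and suppose that $r_*>r+1$. By Hall's theorem, there is $W\subset S$ with $|W|\ge|\Gamma'|+1$, where $\Gamma'=\{x\in\Gamma:\dist(x,W)\le r+1\}$. Define
\[
g(x)=\min\{1,e^{(\dist(x,W)-r)/\lambda}\},\qquad f=1-g\ge0 .
\]
On $W$ we have $g=1/(2n)$, and $f$ vanishes outside $\Sigma'=\{x\in\Sigma:\dist(x,W)<r\}$. Thus
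\[
\sum_Sf-\sum_\Gamma f\ge|W|-\tfrac12-|\Gamma'|+\sum_{\Gamma'}g\ge\tfrac12+\sum_{\Gamma'}g .
\]
On the other hand, $\log g$ is $\lambda^{-1}$-Lipschitz, so
\[
|g(x)-g(y)|\le g(x)\lambda^{-1}\dist(x,y)\,e^{\dist(x,y)/\lambda}.
\]
Only pairs meeting $\Sigma'$ contribute to $V_\rho(f)$, and $\lambda\ge2\rho$. Hence $V_\rho(f)\le2\lambda^{-1}\gamma(2\rho)\sum_{\Sigma'}g$. Each $x\in\Sigma'$ lies within distance $1$ of some $x'\in\Gamma'$, and then $g(x)\le e\,g(x')$. Each $x'$ is used at most $C_\cN$ times. Therefore $\Phi'V_\rho(f)\le\sum_{\Gamma'}g$, which contradicts \eqref{eq:disc}.
\end{proof}

An unstable local problem could still be harmless, if the weights removed its unstable modes. The next theorem shows that this does not happen when the current is large.

\begin{theorem}\label{thm:blowup}
Suppose that, for one index $j$, the matrix $B_j$ has no nonzero entry between nodes at distance greater than $r$. Let $(\cI,U)$ be a patch made of private nodes of $U_j$, such that the rows of $B_j$ indexed by $\cI$ are those of $A$. For a real $1$-Lipschitz function $f$ on $\cN$, set
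\[
s=\frac{|\Psi(f)|-7K\gamma(\ell)|\Sigma|-r\,|U_j\setminus\cI|}{2|\Gamma|},
\]
where $\Psi,\Sigma,\Gamma$ refer to $(\cI,U)$. Then, for all weights and all other local matrices,
\[
\kappa\,\|M^{-1}A\|\ge\frac{e^{s/\ell}}{6Kn^{5/2}}-1 .
\]
\end{theorem}

\begin{proof}
We may assume $s>0$; let $0<s'<s$. We have $V_\ell(f)\le\gamma(\ell)|\Sigma|$. By Lemma~\ref{lem:count}, after changing the sign of $f$ if necessary,
\begin{equation}\label{eq:excess}
\sum_Sf-\sum_\Gamma f>2s'|\Gamma|+r\,|U_j\setminus\cI| .
\end{equation}
Let $Y=U_j\setminus U$ and, for real $\tau$,
\[
W_\tau=S\cap\{f>\tau\},\quad Y_\tau=Y\cap\{f>\tau-2s'\},\quad Z_\tau=(\Gamma\cup Y)\cap\{f>\tau-2s'-r\}.
\]
The function $\tau\mapsto|W_\tau|+|Y_\tau|-|Z_\tau|$ has compact support, because $|S|=|\Gamma|$. Its integral is the difference between the two sides of \eqref{eq:excess}. So it is positive at some $\tau$.

Consider the vectors $u=u(c)+v$, where $u(c)$ is given by Lemma~\ref{lem:null} for $W_\tau$ and $s'$, and $v$ is supported in $Y_\tau$. There are more unknowns than nodes in $Z_\tau$, so some $(c,v)\ne0$ gives $B_ju=0$ on $Z_\tau$. As $u$ is supported in $\{f>\tau-2s'\}$, the vector $B_ju$ vanishes on all of $\Gamma\cup Y$. On $\cI$ it equals $Au(c)$. If $c=0$, then $B_jv=0$ with $v\ne0$, which is impossible. So we may normalize $\|c\|_\infty=1$.

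The nodes of $U$ are private and have weight $1$. Hence $M^{-1}(B_ju)$ equals $u(c)$ on $U$. Lemma~\ref{lem:null} gives $\|M^{-1}\|\ge(\sqrt n\,\eta(s'))^{-1}-1$. To conclude, use $\|M^{-1}\|\le\kappa\|M^{-1}A\|$ and let $s'\to s$.
\end{proof}

\begin{remark}
By conservation, $\Psi(f)$ is the sum of $J(x,y)(f(y)-f(x))$ over the unordered pairs meeting $\cI$. For a coordinate function $f$, it is the total current in that direction. For a lattice box of side $H$ with overlap $\delta\le H/4$ and mean current density $J_0$, we get $s\ge c|J_0|H-C'(1+r\delta)$, with $c,C'>0$ independent of $H$. Such currents occur on simply connected domains. An example is the permutation matrix that moves each node of a square grid one step along concentric square loops.
\end{remark}

\subsection{Ring-shaped domains and GMRES}

A large norm does not by itself imply slow GMRES convergence. To study GMRES, suppose that there is a $1$-Lipschitz coordinate $t:\cN\to\mathbb R/L\mathbb Z$, as on an annulus, a torus or a periodic channel. The level $t=0$ is called the \emph{cut}, and contains no node.

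Let $t(x,y)\in(-L/2,L/2]$ represent $t(y)-t(x)$. A matrix $X$ has \emph{reach} $\rho<L/2$ if $X_{xy}=0$ for $|t(x,y)|>\rho$. Let $\epsilon(x,y)\in\{0,\pm1\}$ be the signed number of times that the short arc from $t(x)$ to $t(y)$ crosses the cut. For $|z|=1$, define
\[
X(z)_{xy}=z^{\epsilon(x,y)}X_{xy}.
\]
Then $(XY)(z)=X(z)Y(z)$ whenever the two reaches add up to less than $L/2$. Moreover, the matrix $X_\theta$ with entries $X_{xy}e^{\ii\theta t(x,y)}$ is unitarily similar to $X(e^{\ii\theta L})$, through a diagonal matrix.

If $A(z)$ is invertible for all $|z|=1$, the \emph{index} $\ind A$ is the winding number of $\det A(z)$ around $0$. This is the case if $L\ge2\pi\kappa$. Indeed, $\|A_\theta-A\|\le\pi/L$ for $|\theta|\le\pi/L$, and hence $\|A(z)^{-1}\|\le2\kappa$.

\begin{theorem}\label{thm:ring}
Suppose that $\ind A$ is defined, and that each $U_j$ lies in an arc of length $H_*-1$, where $H_*<L/2$. Let the $B_j$ be arbitrary invertible matrices. Let $m$ be the number of pairs $(j,x)$ such that $x\in U_j$ is shared and $(B_j)_{xy}\ne0$ for some shared $y$ with $\epsilon(x,y)\neq0$. Assume that $|\ind A|>m$, and let $T$ be $M^{-1}A$ or $AM^{-1}$.

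\noindent\textup{(i)} Every polynomial $p$ of degree at most $k$ with $p(0)=1$ satisfies
\begin{equation}\label{eq:ideal}
\boxed{\;\|p(T)\|\ge1-\frac{\pi^2}2\Bigl(\frac{kH_*}L\Bigr)^2.\;}
\end{equation}
\textup{(ii)} Suppose also that $A$ and $M^{-1}$ are block circulant with respect to the $N$ slabs $\{iH<t<(i+1)H\}$, each containing $q$ nodes, where $H=L/N$ and $H_*\le2H$. If $k\ge1$ and
\[
N\ge12k\min\{2k+3,\,2q\},
\]
then there is $b\ne0$ such that $\|p(T)b\|\ge\frac12\|b\|$ for all these polynomials. Thus $k$ steps of GMRES with initial residual $b$ reduce the residual norm by a factor of at most two.
\end{theorem}

Part (i) bounds ideal GMRES in the sense of \cite{GT}. It rules out every scalable estimate obtained by bounding $\|p(T)\|$, including those based on the Euclidean field of values or pseudospectra.

\begin{proof}
\emph{Step 1: the determinant of the preconditioner.} Write $M^{-1}=PB^{-1}Q$, where $B=\bigoplus_jB_j$, and $P,Q$ collect the weighted extensions and restrictions. Since $U_j$ lies in a short arc, $B_j(z)$ is obtained from $B_j$ by a diagonal similarity. Hence $\det B(z)=\det B$ and $M^{-1}(z)=PB(z)^{-1}Q$. Therefore
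\[
\det\begin{pmatrix}B(z)&Q\\P&0\end{pmatrix}=\pm\det B\cdot\det M^{-1}(z).
\]
If $x\in U_j$ is private, row $x$ of $P$ and column $x$ of $Q$ each have a single nonzero entry, at position $(j,x)$. Expanding the determinant along them deletes the column and the row $(j,x)$ of $B(z)$. After doing this for all private nodes, $z$ remains in at most $m$ rows, with exponents $\pm1$. Thus $\det M^{-1}(z)$ is a Laurent polynomial with exponents in $[-m,m]$. Either it vanishes somewhere on the unit circle, or its winding number has modulus at most $m$. Consequently $\det T(z)$ either vanishes somewhere on the circle or has a nonzero winding number.

\emph{Step 2: the spectra surround the origin.} Let $p(0)=1$. We claim that
\begin{equation}\label{eq:surround}
p(T(z))\text{ has spectral radius at least $1$ for some }|z|=1 .
\end{equation}
Otherwise $p$ is nonconstant and, by compactness, all these spectral radii are at most some $\mu_0<1$. By the maximum principle, the component of $\{\lambda:|p(\lambda)|>\mu_0\}$ containing $0$ is unbounded. It contains no eigenvalue of any $T(z)$. Along a path in this component, the winding number of $\det(T(z)-\lambda I)$ is defined and constant. It is zero for large $|\lambda|$, and therefore also at $\lambda=0$. This contradicts Step 1.

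\emph{Step 3: proof of \textup{(i)}.} We use the following consequence of Bernstein's inequality $\sup|g''|\le\omega^2\sup|g|$. If $g$ is a real finite sum of exponentials with frequencies in $[-\omega,\omega]$, and $|g|\le g(\theta_0)$ on $\mathbb R$, then
\begin{equation}\label{eq:bern}
g(\theta_0+\tau)\ge g(\theta_0)\,(1-\omega^2\tau^2/2).
\end{equation}
We may assume $kH_*<L/2$, since otherwise \eqref{eq:ideal} is trivial. Then $X=p(T)$ has reach $kH_*$ and $X(z)=p(T(z))$. By \eqref{eq:surround}, $\mu=\max_\theta\|X_\theta\|\ge1$. Choose $\theta_0$ and unit vectors $v,w$ with $(X_{\theta_0}v,w)=\mu$. Apply \eqref{eq:bern} to $g(\theta)=\Re(X_\theta v,w)$, with $|\tau|\le\pi/L$ chosen so that $\theta_0+\tau\in(2\pi/L)\mathbb Z$. At this point $\|X_{\theta_0+\tau}\|=\|X\|$, and \eqref{eq:ideal} follows.

\emph{Step 4: localization to a window.} In case (ii), $T$ has block bandwidth $2$. Let $\widehat T(\theta)$ be its $q\times q$ symbol. The spectrum of $T(z)$ is the union of the spectra of $\widehat T(\theta)$ over $e^{\ii N\theta}=z$. By \eqref{eq:surround}, $\mu=\max_\theta\|p(\widehat T(\theta))\|\ge1$. Choose $\theta_0$ and unit vectors $v,w$ with $(p(\widehat T(\theta_0))v,w)=\mu$.

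On a window of slabs $i=1,\dots,10k$, let $\phi(i)$ be proportional to $\sin(\pi i/(10k+1))$, with $\sum_i\phi(i)^2=1$. Extended by zero, it satisfies $\sum_i|\phi(i+1)-\phi(i)|^2\le\pi^2/(10k)^2$. Since $|\tau|\le\frac\pi2|e^{\ii\tau}-1|$ on $[-\pi,\pi]$, its Fourier transform satisfies
\[
\frac1{2\pi}\int_{-\pi}^\pi\tau^2|\widehat\phi(\tau)|^2\,d\tau\le\frac{\pi^4}{400k^2}.
\]
Put $b(i)=\phi(i)e^{\ii\theta_0i}v$ and $y(i)=\phi(i)e^{\ii\theta_0i}w$. Using \eqref{eq:bern} with $\omega=2k$, we obtain
\begin{equation}\label{eq:window}
\Re(p(T)b,y)=\frac1{2\pi}\int_{-\pi}^\pi\Re\bigl(p(\widehat T(\theta_0+\tau))v,w\bigr)|\widehat\phi(\tau)|^2d\tau\ge1-\frac{\pi^4}{200}>\frac12 .
\end{equation}

\emph{Step 5: one residual for all polynomials.} Let $\mathcal K\subset\C^{k+1}$ consist of the vectors $((T^ib,y))_{i=0}^k$, where $b,y$ are supported in the window and have norm at most $1$. This set is compact and invariant under multiplication by unimodular scalars. Its convex hull contains $(\frac12,0,\dots,0)$. Otherwise a separating functional would give a polynomial $p$ with $p(0)=1$ and $|(p(T)b,y)|<\frac12$ for all such $b,y$, contrary to \eqref{eq:window}. By Carath\'eodory's theorem, there are $2k+3$ pairs $(b_s,y_s)$ supported in the window such that
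\begin{equation}\label{eq:pairs}
\sum_s\|b_s\|^2\le1,\qquad\sum_s\|y_s\|^2\le1,\qquad\sum_s(p(T)b_s,y_s)=\tfrac12p(0)\quad(\deg p\le k).
\end{equation}

We can also achieve \eqref{eq:pairs} with $2q$ pairs. Let $\widehat u_s(\theta)\in\C^{2q}$ be the Fourier transform of $(b_s,y_s)$. The three sums depend only on $\sum_s\widehat u_s\widehat u_s^{\,*}$, which is a positive semidefinite matrix trigonometric polynomial of degree less than $10k$. By the matrix Fej\'er--Riesz theorem \cite{Ros}, it equals $FF^*$ for a $2q\times2q$ polynomial $F$ in $e^{\ii\theta}$ of degree less than $10k$. The columns of $F$ give the new pairs.

Translate the pairs by successive multiples of $12k$ slabs; the assumption on $N$ leaves room for this. Let $b,y$ be the sums of the translates. Different windows do not interact through $p(T)$. So $\|b\|,\|y\|\le1$ and $(p(T)b,y)=\frac12$ whenever $p(0)=1$. This proves (ii).
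\end{proof}

If $T$ is real, treating real and imaginary parts as separate pairs gives a real $b$, provided that $N$ is twice as large.

For strips, the index is the only obstruction. A \emph{strip} is a patch of the form $\cI=\{\alpha\le t\le\beta\}$, $U=\{\alpha-1\le t\le\beta+1\}$, with $2<\beta-\alpha<L/2-2$. Let $\Gamma^-,\Sigma^-$ and $\Gamma^+,\Sigma^+$ be the parts of $\Gamma,\Sigma$ near $\alpha$ and near $\beta$, respectively.

\begin{theorem}\label{thm:strips}
Suppose that all $A(z)$, $|z|=1$, satisfy Assumption~\ref{as:A} with the same $K,\ell$. If a strip satisfies $\eta(\beta-\alpha-2)<1$, then each of its pivot sets satisfies
\[
|S\cap\Sigma^\pm|=|\Gamma^\pm|\mp\ind A .
\]
\end{theorem}
\begin{proof}
On the strip, $A(z)$ and $A$ differ by a unitary diagonal similarity. So $S$ is a pivot set for every $A(z)$. Apply Lemma~\ref{lem:count} to $A(e^{\ii\theta})$, with $f=1_{\Sigma^+}$. Since $\dist(\Sigma^+,\Sigma^-)\ge\beta-\alpha-2$, the error term is at most $\eta(\beta-\alpha-2)<1$.

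The flux $\Psi(f)$ is the current through the level $\beta$. By conservation, it equals the current through the cut, which is
\[
\sum_{x,y}\epsilon(x,y)\Re\bigl(A(e^{\ii\theta})_{xy}\,(A(e^{\ii\theta})^{-1})_{yx}\bigr)=\frac{d}{d\theta}\arg\det A(e^{\ii\theta}).
\]
Its mean over $\theta$ is $\ind A$. The integer $|S\cap\Sigma^+|-|\Gamma^+|+\ind A$ therefore has modulus less than $1$. The other identity follows from $|S|=|\Gamma|$.
\end{proof}

Consider now a ring covered by such strips, with weights as in Theorem~\ref{thm:pivot}(ii) and $4\Lambda\eta(\delta)\le1$. Suppose that the cut meets only one strip and separates its two overlaps. Say that the interfaces are treated separately if no $B_j$ has an entry coupling its two overlaps.
\begin{itemize}
\item If $\ind A=0$, we can choose each $\sigma_j$ to map $\Gamma_j^\pm$ into $\Sigma_j^\pm$. The interfaces are then treated separately, provided that the two overlaps of each strip are nonadjacent and contain $\Sigma_j^-$ and $\Sigma_j^+$. Moreover, $\|I-\MO A\|\le\frac12$.
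\item If $\ind A\ne0$ and the interfaces are treated separately, then $m=0$. So $\|p(T)\|>\frac12$ whenever $p(0)=1$ and $\deg p<L/(\pi H_*)$. This holds even for dense, nonlocal operators on each interface.
\end{itemize}
In the second case, pivoting succeeds by moving exactly $|\ind A|$ conditions from one interface to the other.

\subsection{Comments on the assumptions}\label{sec:comments}

The decay \eqref{eq:decay} follows from the Combes--Thomas argument \cite{CT}. Fix $y$ and let $\varphi(x)=e^{\dist(x,y)/\ell}$ with $\ell=4\kappa$. By Schur's test, $\|\varphi A\varphi^{-1}-A\|\le e^{1/\ell}-1\le1/(2\kappa)$. So $\|\varphi G\varphi^{-1}\|\le2\kappa$, which gives \eqref{eq:decay} with $K=2\kappa$. The same argument verifies the hypothesis on $A(z)$ in Theorem~\ref{thm:strips} when $L\ge2\pi\kappa$, with $K=4\kappa$ and $\ell=8\kappa$.

If $A=A^T$ or $A=A^*$, then $\Theta$ is symmetric and $J=0$. Thus every symmetric or self-adjoint problem, however indefinite, admits polynomially stable conditions of range at most $1+CK\ell^{d+1}\log(2n)$ on every patch. If $A$ is coercive, the principal submatrix $A_{U,U}$ is stable, and Theorem~\ref{thm:range} bounds $r_*$ by a logarithm. This is why no obstruction appears in the application of \cite{BCNT}.

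The bound \eqref{eq:stab} is too weak to be inserted in the theorem of \cite{BCNT}, where the stability constant multiplies a commutator of size $1/\delta$. In \eqref{eq:conv} it is multiplied by an exponentially small quantity instead. The constant $2$ in the definition of a pivot set allows one to replace exact maximization of the determinant by the usual exchange algorithms \cite{GE}.

\section{The reaction-convection-diffusion equation}\label{sec:rcd}

Let $\Omega$ be a bounded polyhedral domain, possibly periodic in some directions. We consider
\[
c_0u+\dive(\mathbf au)-\dive(\nu\nabla u)=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
\]
with $c_0,\mathbf a,\dive\mathbf a,\nu$ bounded. As in \cite{BCNT}, the form is
\[
a(u,v)=\int_\Omega\Bigl(\tilde c\,u\bar v+\tfrac12(\mathbf a\cdot\nabla u)\bar v-\tfrac12u\,\mathbf a\cdot\nabla\bar v+\nu\nabla u\cdot\nabla\bar v\Bigr),\qquad\tilde c=c_0+\tfrac12\dive\mathbf a .
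\]
We impose no sign condition on $\tilde c$. Let $\mathcal V^h$ be a space of Lagrange finite elements of fixed degree on a quasi-uniform, shape-regular mesh of simplices or rectangles. Elements have diameter at most $h\le1$ in the maximum norm, and $\dist(x,y)=|x-y|_\infty/h$. We identify functions in $\mathcal V^h$ with their nodal vectors, and write $\|\cdot\|_1$ and $(\cdot,\cdot)_1$ for the norm and product of $H^1(\Omega)$.

The contribution of an element $\tau$ satisfies $|a_\tau(u,v)|\le C_{\rm cont}\|u\|_{H^1(\tau)}\|v\|_{H^1(\tau)}$. Our only stability assumption is the \emph{global} inf-sup condition
\begin{equation}\label{eq:infsup}
\|u\|_1\le C_{\rm stab}\max_{v\in\mathcal V^h\setminus\{0\}}\frac{|a(u,v)|}{\|v\|_1}\qquad(u\in\mathcal V^h).
\end{equation}
Set $\ell_0=C_{\rm cont}C_{\rm stab}\ge1$. In this section, $C$ depends only on $d$, the degree, the mesh regularity and $\Lambda$.

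\subsection{Estimates without coercivity}

\begin{theorem}\label{thm:fem}
Assume \eqref{eq:infsup}, and scale the finite element matrix $A$ so that its largest absolute row or column sum is $1$. Let the subdomains have diameter at most $H$, where $H\ge1$, and let the local matrices be pivoted. Let the weights satisfy the conditions of Theorem~\ref{thm:pivot}\textup{(ii)--(iii)} with $\delta=\delta_0/h$. There is $C$ such that, if
\begin{equation}\label{eq:overlap}
\delta_0\ge C\ell_0\log(2\ell_0H/h),
\end{equation}
then
\[
\boxed{\;\|I-\MO A\|_1\le\frac12,\qquad\|\MS A\|_1\le2,\qquad\Re(\MS Av,v)_1\ge\frac{\|v\|_1^2}{2\Lambda}\;}
\]
for all $v\in\mathcal V^h$.
\end{theorem}

\begin{proof}
For a function $\varphi$ on the nodes, $\varphi v$ denotes the nodal product. Equivalence of norms and the inverse inequality give
\begin{equation}\label{eq:mult}
|\varphi|\le\varepsilon h\text{ at the nodes of }\tau\quad\Longrightarrow\quad\|\varphi v\|_{H^1(\tau)}\le C\varepsilon\|v\|_{L^2(\tau)}.
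\end{equation}

\emph{Decay.} Fix a node $y$ and let $\varphi(x)=e^{|x-y|_\infty/\lambda}$, with $\lambda\ge1$. On each element we can write $\varphi=\varphi_\tau(1+\varphi')$ and $\varphi^{-1}=\varphi_\tau^{-1}(1+\varphi'')$, where $\varphi_\tau$ is constant and $|\varphi'|,|\varphi''|\le2h/\lambda$. The constants cancel in $a_\tau(\varphi^{-1}u,\varphi v)$. So \eqref{eq:mult} gives
\[
|a(\varphi^{-1}u,\varphi v)-a(u,v)|\le CC_{\rm cont}\lambda^{-1}\|u\|_1\|v\|_1 .
\]
For $\lambda=C\ell_0$ with $C$ large, the conjugated form satisfies \eqref{eq:infsup} with constant $2C_{\rm stab}$. We have
\[
C^{-1}h^d\|v\|^2\le\|v\|_1^2\le Ch^{d-2}\|v\|^2,
\]
and the absolute row and column sums of the unscaled matrix are at most $CC_{\rm cont}h^{d-2}$. After scaling, Assumption~\ref{as:A} therefore holds with
\[
K,\kappa\le C\ell_0h^{-2},\qquad\ell=C\ell_0/h .
\]
Also $n\le C(H/h)^d$. Passing from Euclidean to $H^1$ operator norms costs a factor at most $C/h$. Under \eqref{eq:overlap} with $C$ large enough, both errors in \eqref{eq:conv} thus become as small as we wish in the $H^1$ operator norm, the second after multiplication by $A$. This proves the bound for ORAS.

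\emph{SORAS.} It remains to estimate
\[
\sum_j\chi_jG\chi_jA=w+\sum_j\chi_jG[\chi_j,A],\qquad w=\sum_j\chi_j^2,\quad[\chi_j,A]=\chi_jA-A\chi_j .
\]
Let $\omega_j$ be the union of the elements having a node where $\chi_j\ne0$. All nodes of such an element lie in $U_j$, so each element lies in at most $\Lambda$ sets $\omega_j$. On each element, subtract a nodal value from $\chi_j$ and use \eqref{eq:mult}. Since $\delta_0\ge1$, this gives $\|\chi_jv\|_1\le C\|v\|_1$ and
\[
|a(u,\chi_jv)-a(\chi_ju,v)|\le CC_{\rm cont}\delta_0^{-1}\|u\|_{H^1(\omega_j)}\|v\|_1 .
\]
By \eqref{eq:infsup}, $\|G[\chi_j,A]u\|_1\le C\ell_0\delta_0^{-1}\|u\|_{H^1(\omega_j)}$. The function $\chi_jG[\chi_j,A]u$ is supported in $\omega_j$. Hence
\[
\Bigl\|\sum_j\chi_jG[\chi_j,A]\Bigr\|_1\le C\ell_0/\delta_0 .
\]
Finally, $w$ is $2/\delta_0$-Lipschitz in physical units and takes values in $[\Lambda^{-1},1]$. Applying \eqref{eq:mult} on each element gives $\|w\|_1\le1+C/\delta_0$ in the operator norm, and $\Re(wv,v)_1\ge(\Lambda^{-1}-C/\delta_0)\|v\|_1^2$. Both bounds for SORAS follow from \eqref{eq:overlap}.
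\end{proof}

\subsection{A problem for which Robin conditions cannot work}

Take the periodic channel $\Omega=(\mathbb R/Lh\mathbb Z)\times(0,1)$, constants $\nu>0$ and $c_0\in\mathbb R$, and $\mathbf a=(a_1,0)$ with $a_1\neq0$. We use bilinear elements on squares of side $h$. Assume that $c_0+\nu i^2\pi^2\ne0$ for all $i\ge1$, and let
\[
m_0=\bigl|\{i\ge1:c_0+\nu i^2\pi^2<0\}\bigr| .
\]
Divide the channel into $N\ge5$ equal strips of $L/N$ cells. Extend each strip on both sides by the same number of cells, fewer than $L/(2N)-1$.

\begin{theorem}\label{thm:channel}
There is $h_0>0$, depending only on $\nu,c_0,a_1$, such that the following holds for $h\le h_0$.

\noindent\textup{(i)} Condition \eqref{eq:infsup} holds with a constant independent of $h$ and $L$. Thus Theorem~\ref{thm:fem} applies, with an overlap requirement independent of $N$.

\noindent\textup{(ii)} The index is defined and $|\ind A|=m_0$.

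\noindent\textup{(iii)} Let $m_0\ge1$, and take any invertible local matrices that do not couple the two overlaps of a strip, for instance those with Robin conditions. Then $\|p(T)\|>\frac12$ whenever $p(0)=1$ and $\deg p<N/(2\pi)$. If all strips use the same local matrix and weights, there is an initial residual for which GMRES needs more than $\lfloor N/(24q)\rfloor$ steps to reduce the residual norm by more than a factor two. Here $q$ is the number of unknowns divided by $N$.
\end{theorem}

\begin{proof}
Let $\lambda_i\ge i^2\pi^2$ be the finite element Dirichlet eigenvalues on $(0,1)$, and let $c_i=c_0+\nu\lambda_i$. Each $\lambda_i$ tends to $i^2\pi^2$ as $h\to0$. So, for small $h$, exactly $m_0$ of the $c_i$ are negative, and all $|c_i|$ are bounded below uniformly in $h$. In the basis of transverse eigenvectors, the unscaled matrix splits into circulant matrices with symbols
\[
\widehat a_i(\theta)=c_i\,\frac{h(2+\cos\theta)}3+\frac{2\nu(1-\cos\theta)}h+\ii a_1\sin\theta .
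\]

(i) Divide by the mass symbol $h(2+\cos\theta)/3$, and set $\xi^2=6(1-\cos\theta)/(h^2(2+\cos\theta))$. The $H^1$ product has symbol $1+\lambda_i+\xi^2$. The symbol of $a$ has squared modulus
\[
(c_i+\nu\xi^2)^2+a_1^2\xi^2(1-h^2\xi^2/12).
\]
If $\nu(\lambda_i+\xi^2)\ge2|c_0|+1$, the first term is at least a constant times $(1+\lambda_i+\xi^2)^2$. Otherwise $\lambda_i$ and $\xi$ are bounded, and $h^2\xi^2\le6$ for small $h$. The expression is then bounded below, because $a_1\ne0$ and $|c_i|$ is bounded below. This proves \eqref{eq:infsup}.

(ii) Up to a nonzero constant, $\det A(z)$ is the product of the $\widehat a_i(\theta)$ over all $i$ and all $\theta$ modulo $2\pi$ with $e^{\ii L\theta}=z$. These factors do not vanish, by the proof of (i). Hence $\ind A$ is the sum of the winding numbers of the $\widehat a_i$. Each $\widehat a_i$ describes an ellipse whose real vertices are $c_ih$ and $c_ih/3+4\nu/h$. The second is positive if $h^2|c_0|<12\nu$. The ellipse then surrounds $0$ exactly when $c_i<0$, with an orientation depending only on the sign of $a_1$.

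(iii) Put the cut in the middle of a strip, between two columns of nodes. Then $m=0$, and we can take $H_*=2L/N<L/2$. Apply Theorem~\ref{thm:ring}.
\end{proof}

\subsection{Summary and limitations}

For the heterogeneous equation, global well-posedness suffices for norm and field of values bounds independent of the number of subdomains, provided that the transmission conditions are pivoted and the overlap satisfies \eqref{eq:overlap}. In the channel, once $c_0<-\nu\pi^2$ and away from resonances, this cannot be achieved for the decompositions above by tuning conditions on each interface separately.

The convergence results need a generous overlap. They give no useful bound when the decay length is comparable to the size of the domain, as for the Helmholtz equation without absorption. The constants relating flux and range in Theorem~\ref{thm:flux} depend polynomially on $K$ and $\ell$, and are not uniform under mesh refinement. The lower bounds are stated in the Euclidean norm. For heterogeneous rings they concern ideal GMRES; stagnation for one fixed residual is proved only for translation-invariant data. We have not studied two-level methods, or the practical cost of pivot selection.

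\end{document}
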